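# A SHORT PROOF OF THE OPTIMALITY OF ROBUST M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Peracchi (1988) showed that, in a regular parametric model, a matrix-weighted maximum likelihood estimator has the smallest asymptotic mean square error among regular M-estimators with a given bound on the influence function, provided that its centering and scaling constants exist. The error and the bound may be measured in unrelated positive definite metrics. We prove this theorem by expanding one square, in a metric that varies with the observation. The same inequality shows that the optimal influence function is unique. Together with a finite-dimensional minimization, it also shows that the constants exist whenever the bound strictly exceeds an explicit threshold, below which no regular M-estimator meets the bound.

Keywords: Bounded influence, M-estimators, Hampel's optimality problem.

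## 1. Introduction

An estimator that limits the effect of any single observation must usually give up some precision when the assumed model is correct. Hampel (1968) asked how small this sacrifice can be made. He minimized the asymptotic variance subject to a bound on the influence function (IF), and found that for a scalar parameter the solution is a shifted and truncated likelihood score. Krasker (1980) and Hampel et al. (1986) obtained versions for vector parameters.

With a vector parameter, one metric is needed for the estimation error and another for the size of the IF. Peracchi (1988, Proposition 1) allowed these to be given by any two positive definite (p.d.) matrices $Q$ and $B$. The optimal estimator then applies a matrix of weights to an affine function $y=As-a$ of the likelihood score $s$. The constants $a$ and $A$ are assumed to solve two moment equations. His derivation uses the projection theorem in Hilbert space and a saddle point of a Lagrangean with a function-valued multiplier.

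The shortest earlier argument known to us is the one for a common metric [Hampel (1968, Lemma 5), Hampel et al. (1986, Theorem 4.3.1)]. It has two steps. First one shows that the mean square of an IF differs by a constant from its mean square distance to $y$. Then one minimizes that distance at each observation. When $Q=B$, the second step asks for the nearest point of a ball and is immediate. The argument can be extended to two metrics, but it then needs a lemma identifying the matrix-weighted score as the nearest point of an ellipsoid. The converse statement, that the optimum must have the stated form, was proved for the Euclidean metric by Rieder (1994, Section 5.5), using infinite-dimensional multiplier theorems [see also Kohl, Ruckdeschel and Rieder (2010)].

We replace the two steps by one. The weight matrix has the form $M^{-1}Q$, where $M=Q+\lambda B$ and the scalar $\lambda$ depends on the observation. If the square is expanded in the metric $M$, the weights cancel from the cross term, which then has mean zero. This proves Peracchi's theorem for all $Q$ and $B$, without transforming the objective, solving a nearest-point problem or invoking any theorem on optimization. The same inequality gives the converse for all bounds strictly above a threshold. The only further tool needed is that a continuous coercive function on Euclidean space has a minimum.

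The ingredients are old. The orthogonality that removes the cross term is the one used by Hampel, and before him in the Gauss-Markov and Cramér-Rao theorems. Adding a multiple of a binding constraint to the objective is the sufficiency device of Everett (1963). In the form $Q+\lambda B$ it is familiar from trust-region methods [Moré and Sorensen (1983)]. Obtaining the constants from a finite-dimensional dual problem is standard for moment constraints [see e.g. Borwein and Lewis (1991)]. Our contribution is the shorter proof that results from combining them.

Sections 2 and 3 describe the model and the constraints on an IF. Section 4 gives the proof and the existence result. Section 5 allows several bounds at once, and Section 6 concludes.

Throughout, $\|x\|_C^2=x'Cx$ for a symmetric positive semi-definite matrix $C$, and $I_p$ is the identity matrix of order $p$. We write $E$ for expectation under $F_\theta$, and drop the arguments $z$ and $\theta$ when they are clear.

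## 2. The model and the class of estimators

The observations are independent draws from a member of a regular parametric model $\{F_\theta:\theta\in\Theta\}$, where $\Theta$ is open in $\mathbb R^p$ and $\theta_0$ is the true value. The density is $f(z,\theta)$. The likelihood score $s=(\partial/\partial\theta)\ln f$ has mean zero, and the information matrix $J=E\,ss'$ is finite and p.d.

An M-estimator with score function $\eta$ is a functional $\hat\theta$ that satisfies

$$\int\eta(z,\hat\theta(F))\,dF(z)=0. \tag{1}$$

Its IF at $F_\theta$, denoted by $\psi(z)$, is the right derivative at $\varepsilon=0$ of $\hat\theta((1-\varepsilon)F_\theta+\varepsilon\Delta_z)$, where $\Delta_z$ is the point mass at $z$.

The competing estimators are the *regular* ones, as in Peracchi (1988). They are Fisher consistent, that is, $\hat\theta(F_t)=t$. They have a square integrable IF and are asymptotically normal with variance matrix $AV(\hat\theta,F_\theta)=E\,\psi\psi'$. The matrix $P=-(\partial/\partial t')E\,\eta(z,t)|_{t=\theta}$ is non-singular, and (1) may be differentiated under the integral sign.

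## 3. The influence function and its constraints

Differentiating (1) along $(1-\varepsilon)F_\theta+\varepsilon\Delta_z$ gives $P\psi(z)=\eta(z,\theta)$. Differentiating it along $F_t$ gives $P=E\,\eta s'$. Therefore

$$\psi=(E\,\eta s')^{-1}\eta. \tag{2}$$

Since $E\,\eta=0$ by Fisher consistency, the IF of every regular M-estimator satisfies

$$E\,\psi=0,\qquad E\,\psi s'=I_p. \tag{3}$$

Conversely, by (2), a score function that satisfies (3) is its own IF.

Given p.d. matrices $Q$ and $B$, the asymptotic mean square error (MSE) and the sensitivity are

$$\operatorname{trace}[Q\,AV(\hat\theta,F_\theta)]=E\,\|\psi\|_Q^2,\qquad \gamma^*(\hat\theta,F_\theta,B)=\sup_z\|\psi(z)\|_B. \tag{4}$$

Here, as in Peracchi's theorem, optimality refers to the quantities given by (2) and (4) [1]. For a bound $0<\gamma\le\infty$, we call a function $\psi$ *feasible* if it is square integrable, satisfies (3), and has $\|\psi(z)\|_B\le\gamma$ for all $z$. Every regular M-estimator with sensitivity at most $\gamma$ has a feasible IF.

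## 4. Optimal robust estimators

We first recall Peracchi's estimator. For $y\in\mathbb R^p$ let

$$h(y)=(I_p+\lambda Q^{-1}B)^{-1}y, \tag{5}$$

where $\lambda=0$ if $\|y\|_B\le\gamma$, and otherwise $\lambda>0$ is chosen so that $\|h(y)\|_B=\gamma$ [2]. The score function is

$$\tilde\eta(z,\theta)=h(A\,s(z,\theta)-a), \tag{6}$$

where the $p$-vector $a$ and the $p\times p$ matrix $A$ solve

$$E\,\tilde\eta=0,\qquad E\,\tilde\eta s'=I_p. \tag{7}$$

These are his equations (14)–(17), with $\lambda=\tilde\mu/(2\gamma)$. When (7) holds, $\tilde\eta$ is feasible by construction.

We now prove that it is optimal. Take $y,v\in\mathbb R^p$ with $\|v\|_B\le\gamma$, and write $h=h(y)$ and $M=Q+\lambda B$. By (5), $Mh=Qy$. Also $\lambda\|v\|_B^2\le\lambda\|h\|_B^2$, because either $\lambda=0$ or $\|h\|_B=\gamma$. Hence

$$\|v\|_Q^2-\|h\|_Q^2\;\ge\;\|v\|_M^2-\|h\|_M^2\;=\;\|v-h\|_M^2+2(v-h)'Qy. \tag{8}$$

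Put $y=As(z)-a$ and $v=\psi(z)$, where $\psi$ is feasible. By (3) and (7), each component of $\psi-\tilde\eta$ is orthogonal to the constants and to the components of $s$. The last term of (8), a product of square integrable functions, therefore has mean zero. Using $\|\cdot\|_M\ge\|\cdot\|_Q$ and taking expectations gives

$$E\,\|\psi\|_Q^2-E\,\|\tilde\eta\|_Q^2\;\ge\;E\,\|\psi-\tilde\eta\|_Q^2. \tag{9}$$

In view of (4), this completes the proof of Peracchi's theorem, together with uniqueness:

**PROPOSITION 1:** *Let the model be regular, let $Q$ and $B$ be any p.d. matrices, and let $0<\gamma\le\infty$. Suppose that (7) has a solution $(a(\theta),A(\theta))$ at each $\theta$ in an open neighborhood of $\theta_0$, and let $\tilde\theta$ be the M-estimator with score function (6). At each such $\theta$ we have $\gamma^*(\tilde\theta,F_\theta,B)\le\gamma$, and*

$$\operatorname{trace}[Q\,AV(\tilde\theta,F_\theta)]\le\operatorname{trace}[Q\,AV(\hat\theta,F_\theta)]$$

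*for every regular M-estimator $\hat\theta$ with $\gamma^*(\hat\theta,F_\theta,B)\le\gamma$. Equality holds if and only if the two IF's agree $F_\theta$-almost surely.*

The proof has a generalized least squares interpretation. With the matrices $M(z)$ held fixed, $M\tilde\eta$ is affine in the likelihood score. This is the normal equation for minimizing $E\,\psi'M\psi$ subject to (3) alone. The sensitivity bound enters only in passing from $M$ back to $Q$.

If $Q=\alpha B$, then (5) reduces to $h(y)=y\min\{1,\gamma/\|y\|_B\}$, and we recover the usual scalar weights. If $\gamma=\infty$, then $a=0$ and $A=J^{-1}$, and (9) gives the Cramér-Rao bound.

Inequality (8) also determines when the constants exist, except at a single value of $\gamma$. Define

$$N(a,A)=E\,\|As-a\|_{B^{-1}},\qquad \gamma_0(\theta)=\sup_{(a,A)\ne0}\frac{\operatorname{trace}A}{N(a,A)}. \tag{10}$$

Since $E\,s=0$ and $J$ is p.d., $As-a$ vanishes almost surely only if $(a,A)=0$. Thus $N$ is a norm on a finite-dimensional space, and $0<\gamma_0<\infty$. For $B=I_p$, $\gamma_0$ is the minimal bias of Rieder (1994, Theorem 5.5.1), who obtained the next result for $Q=B=I_p$. The remaining two propositions are proved in the Appendix.

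**PROPOSITION 2:** *Fix $\theta$ in a regular model, and let $Q$ and $B$ be any p.d. matrices.*

*(i) If $\gamma<\gamma_0(\theta)$, no function is feasible.*

*(ii) If $\gamma>\gamma_0(\theta)$, then (7) has a solution. Consequently $E\,\|\psi\|_Q^2$ attains its minimum over the feasible functions, and every minimizer is almost surely equal to (6).*

The assumption on $(a,A)$ in Proposition 1 therefore holds if $\gamma>\gamma_0(\theta)$ for all $\theta$ near $\theta_0$. Taking $(a,A)=(0,B)$ in (10) gives $\gamma_0\ge\operatorname{trace}B/E\,\|s\|_B$, so part (i) contains the necessary condition in Peracchi's Proposition 2.

The strict inequality in (ii) cannot be dropped. In the $N(\theta,1)$ model with $Q=B=1$, symmetry gives $E|As-a|\ge|A|\,E|s|$, so that $\gamma_0=1/E|s|$. At $\gamma=\gamma_0$ the function $\gamma_0\operatorname{sign}(s)$ is feasible. Any feasible $\psi$ must equal it almost surely, because $1=E\,\psi s\le\gamma_0E|s|=1$. But (6) is here a truncated affine function of $s$, and so has no jump. Thus (7) has no solution, although the feasible set is not empty.

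## 5. An extension

The proof of Proposition 1 also works with several sensitivity bounds, for example one for each group of parameters.

**PROPOSITION 3:** *Let $Q$ be p.d. and $B_1,\dots,B_k$ positive semi-definite. Let $\Psi$ be the set of square integrable functions that satisfy (3) and $\|\psi(z)\|_{B_j}\le\gamma_j$ for all $z$ and $j$. Suppose that $\tilde\eta\in\Psi$ and that, for some $(a,A)$ and all $z$,*

$$\Big[Q+\sum_j\lambda_j(z)B_j\Big]\tilde\eta(z)=Q\,[As(z)-a],$$

*where $\lambda_j(z)\ge0$, and $\lambda_j(z)=0$ unless $\|\tilde\eta(z)\|_{B_j}=\gamma_j$. Then (9) holds for every $\psi\in\Psi$.*

For a partitioned parameter, let $B_j$ be p.d. on the $j$-th diagonal block and zero elsewhere, and let $Q=\sum_j\alpha_jB_j$ with $\alpha_j>0$. Define $\tilde\eta$ by multiplying the $j$-th block of $As-a$ by $w_j=\min\{1,\gamma_j/\|As-a\|_{B_j}\}$, where $\gamma_j>0$. If (7) holds, Proposition 3 applies with $\lambda_j=\alpha_j(w_j^{-1}-1)$. This gives Peracchi's Proposition 7.

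## 6. Final remarks

Inequality (8) implies that $h(y)$ is the point of the ellipsoid $\{\|v\|_B\le\gamma\}$ nearest to $y$ in the metric $Q$. Our proof is thus a close relative of Hampel's, and when $Q$ is proportional to $B$ the two are about equally short. The saving arises for general $Q$ and $B$. There, the calculation that would only establish the nearest-point lemma proves the whole theorem when applied directly. The saving is larger for the converse, where the same calculation replaces infinite-dimensional multiplier theory.

## Appendix

**PROOF OF PROPOSITION 2:** (i) If $\psi$ is feasible, then (3) and the Cauchy-Schwarz inequality give

$$\operatorname{trace}A=E\,\psi'(As-a)\le\gamma N(a,A)$$

for all $(a,A)$. Hence $\gamma\ge\gamma_0$.

(ii) If $\gamma=\infty$, take $(a,A)=(0,J^{-1})$. Otherwise let $K=\{v:\|v\|_B\le\gamma\}$ and $g(y)=2h(y)'Qy-\|h(y)\|_Q^2$. Rearranging (8) gives

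$$2v'Qy-\|v\|_Q^2\le g(y)-\|v-h(y)\|_Q^2,\qquad v\in K. \tag{11}$$

Since $h(y)\in K$, $g(y)$ is the maximum of the left side over $K$. In particular $g$ is Lipschitz, being a maximum of affine functions with bounded slopes. Because $\max_{v\in K}v'Qy=\gamma\|Qy\|_{B^{-1}}$, we also have $g(y)\ge2\gamma\|Qy\|_{B^{-1}}-c$, where $c=\max_{v\in K}\|v\|_Q^2$.

The function

$$D(a,A)=E\,g(As-a)-2\operatorname{trace}(QA)$$

is therefore finite and continuous, and by (10)

$$D(a,A)\ge2(\gamma-\gamma_0)\,N(Qa,QA)-c.$$

The right side tends to infinity with $(a,A)$, so $D$ attains its minimum. Let $(a,A)$ be a minimizer, and define $\tilde\eta$ by (6). We show that (7) holds.

For $e\in\mathbb R^p$, apply (11) with $v=h(y+e)$ and add $2v'Qe$ to both sides. With $d=v-h(y)$, this gives

$$
\begin{aligned}
g(y+e)&\le g(y)+2h(y)'Qe+2d'Qe-\|d\|_Q^2\\
&\le g(y)+2h(y)'Qe+\|e\|_Q^2.
\end{aligned}
$$

Put $y=As-a$ and $e=t(Cs-b)$, for any real $t$, vector $b$ and matrix $C$. Taking expectations,

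$$
\begin{aligned}
0&\le D(a+tb,A+tC)-D(a,A)\\
&\le2t\,[E\,\tilde\eta'Q(Cs-b)-\operatorname{trace}(QC)]+t^2E\,\|Cs-b\|_Q^2.
\end{aligned}
$$

Since $t$ may be small and of either sign, the term in square brackets is zero. Taking $C=0$ gives $E\,\tilde\eta=0$. Taking $b=0$ gives $\operatorname{trace}[QC(E\,s\tilde\eta'-I_p)]=0$ for all $C$, and hence $E\,\tilde\eta s'=I_p$. This proves (7). The remaining assertions follow from (9). ∎

**PROOF OF PROPOSITION 3:** Fix $z$ and let $M=Q+\sum_j\lambda_jB_j$. For $\psi\in\Psi$ we have $\lambda_j\|\psi\|_{B_j}^2\le\lambda_j\|\tilde\eta\|_{B_j}^2$ for each $j$, and $M\tilde\eta=Q(As-a)$. Thus (8) holds with $v=\psi(z)$, $h=\tilde\eta(z)$ and $y=As(z)-a$. Its last term has mean zero, because $\psi$ and $\tilde\eta$ both satisfy (3). Using $\|\cdot\|_M\ge\|\cdot\|_Q$ and taking expectations gives (9). ∎

## Footnotes

[1] Consistency and asymptotic normality of the sample version of the optimal estimator require separate conditions, such as those of Huber (1967). Peracchi leaves them outside his Proposition 1, and we do not prove them here.

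[2] The root exists and is unique. Choose $T$ with $T'QT=I_p$ and $T'BT=\operatorname{diag}(b_i)$, $b_i>0$, and write $y=Tu$. The squared $B$-norm of the right side of (5) is $\sum_ib_iu_i^2/(1+\lambda b_i)^2$. For $y\ne0$ this decreases strictly and continuously from $\|y\|_B^2$ to zero as $\lambda$ runs over $[0,\infty)$. For $t\ge0$, the set $\{y:\lambda(y)>t\}$ is the open set where this sum, evaluated at $t$, exceeds $\gamma^2$. Hence $\lambda$ and $h$ are measurable.
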